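\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\tT}{\tilde T}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{A Short Proof of the Transductive Local Complexity Bounds\\ by a Single Supermartingale}
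\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary and self-contained proof of Yang's concentration inequality for the test-train process, and of the excess risk bound by Transductive Local Complexity (TLC) that rests on it~\cite{Yang}. The existing proofs apply an entropy inequality to the process and to a companion process of squares, and then integrate differential inequalities. We reveal the sample one point at a time and keep, inside the supremum, the squared values at the points not yet revealed. Each square compensates for the variance of one step. The tools are a transposition, Jensen's inequality, and the bound $e^t\le 1+t+t^2$ for $t\le1$. The argument covers all training and test sizes and incurs no logarithmic factor. It also gives the log-free concentration inequality of~\cite{Yang26} with smaller constants.
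\end{abstract}

\section{Introduction}

In transductive learning, a fixed set of $n$ points is split at random into $m$ training points, whose labels are shown, and $u$ test points, whose labels must be predicted. For independent data, local Rademacher complexities~\cite{BBM} bound the excess risk of an empirical minimizer by a fixed point plus a confidence term, by way of Talagrand's inequality~\cite{Talagrand}. The transductive analogue calls for a concentration inequality for suprema under sampling without replacement.

Tolstikhin, Blanchard and Kloft~\cite{TBK} obtained localized transductive bounds in which the fixed points are multiplied by $n/u$ and $n/m$. Yang removed these factors with the TLC framework, first for very unbalanced splits~\cite{Yang25} and then for all splits~\cite{Yang}. The main result of~\cite{Yang} has two parts. Its Theorem~4.1 is a concentration inequality for the largest gap between test and training loss. Its Theorem~4.11 deduces that, with probability at least $1-3e^{-x}-3\delta$,
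\begin{equation}\label{eq:schematic}
\textsf{Excess Risk}\ \lesssim\ r_{u,m}+r^*+\frac{x\log_2(4\min\{u,m\}/\delta)}{\min\{u,m\}},
\end{equation}
where $r_{u,m}$ and $r^*$ are fixed points of local complexity bounds.

Most of the work in~\cite{Yang} goes into the concentration inequality. Two other routes to such an inequality are known, and both avoid the logarithm. Polaczyk~\cite{Polaczyk} starts from the modified log-Sobolev inequality for random transpositions, and Yang~\cite{Yang26} starts from the one for the swap walk on subsets. All three proofs meet a random variance term, and all three control it by bringing a second supremum into the entropy argument. This raises the question of whether the theorem can be proved directly, with no functional inequality and no tail analysis of the variance.

We show that it can. The core of our proof is Lemma~\ref{lem:laplace}, which takes under a page and invokes no earlier concentration result. From it we derive both parts of the main result of~\cite{Yang} under the original hypotheses, with the logarithm and the parameter $\delta$ removed. That these can be removed is known from the two works just cited; our contribution is the proof.

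Several ingredients are classical. Exposing a random permutation step by step, and comparing conditional expectations through a transposition, is Maurey's method~\cite{Maurey79}; see~\cite{EP} for permutation martingales in transductive learning. The exponential bound for one step is the one behind the inequalities of Bernstein and Freedman~\cite{Freedman}. Bounding a one-sided increment of a supremum by freezing the maximizer is standard in the entropy method~\cite{Ledoux,BLM}. Closest in spirit to our argument are the coordinatewise inductions of Talagrand~\cite{Talagrand} and the infimum-convolution and transport inequalities of Maurey and Samson~\cite{Maurey91,Samson07,Samson17}, which also carry a convex correction from one coordinate to the next. To our knowledge, the particular supermartingale in Lemma~\ref{lem:laplace} is new. The passage from concentration to excess risk is a condensed form of the arguments in~\cite{BBM,Yang25,Yang}, and we prove it in full.

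\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. A function on $[n]$ is identified with a vector in $\RR^n$, and $|h|\le H_0$ means that $|h(i)|\le H_0$ for all $i$. Function classes are nonempty and deterministic, and $\cH^2=\{h^2:h\in\cH\}$. All probability spaces below are finite, so measurability is automatic.

\section{Setup of the Transductive Problem}

Fix labeled points $(\mathbf x_i,y_i)$, $i\in[n]$, where $n=u+m$ and $u,m\ge1$. The test indices form a uniformly random $u$-subset $Z$ of $[n]$, and the training indices form its complement $\bar Z$. For $h:[n]\to\RR$, put
\[
\cL_u(h)=\frac1u\sum_{i\in Z}h(i),\quad
\cL_m(h)=\frac1m\sum_{i\in\bar Z}h(i),\quad
\cL_n(h)=\frac1n\sum_{i=1}^n h(i),\quad
T_n(h)=\cL_n(h^2).
\]
A predictor $f$ has loss $\ell_f(i)=\ell(f(\mathbf x_i),y_i)$ at the $i$-th point. Throughout,
\[
k=\min\{u,m\}.
\]
As a subscript of the quantities $R^\pm$ and $\fR^\pm$ below, $k$ stands for $u$ if $u\le m$ and for $m$ otherwise.

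\section{Summary of Results}

\subsection{Basic Definitions}
We keep the terminology of~\cite{Yang}. The \emph{test-train process} of a class $\cH$ is
\[
g(\cH)=\sup_{h\in\cH}D(h),\qquad\text{where } D(h)=\cL_u(h)-\cL_m(h).
\]

\begin{definition}[Transductive complexity]
For $p\in\{u,m\}$, let $R_p^\pm h=\pm(\cL_p(h)-\cL_n(h))$ and $\fR_p^\pm(\cH)=\E\sup_{h\in\cH}R_p^\pm h$.
\end{definition}

These complexities are nonnegative, because each $R_p^\pm h$ has mean zero. From $n\cL_n=u\cL_u+m\cL_m$ we get
\begin{equation}\label{eq:multiples}
R_u^+h=\frac mn D(h),\qquad R_m^-h=\frac un D(h),\qquad D(h)=R_u^+h+R_m^-h .
\end{equation}

\begin{definition}[Sub-root function~\cite{BBM}]
A nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ is \emph{sub-root} if $\psi(r)/\sqrt r$ is nonincreasing on $(0,\infty)$. Its \emph{fixed point} $\rho$ is the positive solution of $\psi(\rho)=\rho$, or $0$ if $\psi\equiv0$.
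\end{definition}

The only property of $\psi$ that we need is immediate from the definition:
\begin{equation}\label{eq:subroot}
\psi(r)\le\sqrt{r\rho}\qquad\text{for } r>\rho .
\end{equation}

\subsection{Main Results}
Theorem~\ref{thm:conc} is the concentration inequality for $g(\cH)$. Corollary~\ref{cor:yang} checks that it contains \cite[Theorem~4.1]{Yang}, constants included. Theorem~\ref{thm:local} localizes the inequality, and Theorem~\ref{thm:risk} is the excess risk bound \eqref{eq:schematic} without the logarithm.

\section{TLC Bounds for Generic Transductive Learning}

\subsection{Concentration of the Test-Train Process}

\begin{theorem}\label{thm:conc}
Let $H_0,r>0$, and suppose that $|h|\le H_0$ and $T_n(h)\le r$ for all $h\in\cH$. Then for every $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:conc}
g(\cH)\le\E g(\cH)+4\sqrt{\frac{\bigl(6r+2\fR_k^+(\cH^2)\bigr)x}{k}}+\frac{8H_0x}{k}.
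\end{equation}
\end{theorem}

\head{Key Idea in the Proof of Theorem~\ref{thm:conc}.}
Reveal the points $X_1,\dots,X_k$ of the smaller side of the split one by one. The variance of the $j$-th step is controlled by $r$ and by the mean of $h(X_j)^2$, where $h$ is the maximizer. Since $h$ depends on $X_j$, this mean can be much larger than $r$. We do not estimate it. Instead we add a multiple of $\sum_i h(X_i)^2$ to the objective at the outset, and delete the $j$-th square when $X_j$ is revealed. The deletion lowers the maximum by enough to offset this part of the variance. The squares then enter the final bound only through an expectation. The proof is in Section~\ref{sec:proof-conc}.

\begin{corollary}[{\cite[Theorem~4.1]{Yang}}]\label{cor:yang}
Suppose in addition that $H_0\ge2\sqrt2$. Let $\delta\in(0,1)$ and $N=k/\log_2(4k/\delta)$. With probability at least $1-e^{-x}-\delta$,
\[
g(\cH)\le\E g(\cH)+4\sqrt{\frac{10rx}{N}}
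+2\sqrt2\inf_{\alpha>0}\Bigl(\frac{\fR_k^+(\cH^2)}{\alpha}+\frac{\alpha x}{N}\Bigr)+\frac{4H_0^2x}{N}.
\]
\end{corollary}

\begin{proof}
The term with the infimum equals $4\sqrt{2\fR_k^+(\cH^2)x/N}$. Apply $\sqrt{a+b}\le\sqrt a+\sqrt b$ in \eqref{eq:conc}, and use $N\le k$ and $8H_0\le4H_0^2$.
\end{proof}

\subsection{Comparison with Existing Proofs}

The log-free inequality \cite[Theorem~4.1]{Yang26} bounds $g(\cH)-\E g(\cH)$ by
\[
c\sqrt{\frac{rx}{k}}+\frac c2\,\fR_k^+(\cH^2)+\Bigl(16H_0+\frac c2\Bigr)\frac xk,\qquad c=\sqrt{219}.
\]
Splitting the square root in \eqref{eq:conc} and using $2\sqrt{ab}\le a+b$ gives the same bound with the smaller coefficients $\sqrt{96}$, $2\sqrt2$ and $8H_0+2\sqrt2$. Polaczyk's inequality \cite[Proposition~2.5]{Polaczyk}, applied to the centered and rescaled class, gives \eqref{eq:conc} with larger constants. Table~\ref{tab} lists what each proof uses.

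\begin{table}[ht]
\centering\small
\caption{Proofs of concentration for the test-train process.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.15\textwidth}p{0.28\textwidth}p{0.46\textwidth}}
\hline
\textbf{Proof}&\textbf{Imported inequality}&\textbf{Remaining steps}\\
\hline
Yang~\cite{Yang}&Entropy inequality for product measures~\cite{BLM}&Encoding by independent draws, four-case exchange lemma, chain counting, random relabeling, variational formula for entropy, two differential inequalities\\
Polaczyk~\cite{Polaczyk}&Modified log-Sobolev inequality on permutations~\cite{GQ,BT}&Variance bounds for two suprema, variational formula for entropy, two differential inequalities\\
Yang~\cite{Yang26}&Modified log-Sobolev inequality on subsets~\cite{CGM}&Variance bounds for two suprema, a two-parameter differential inequality integrated along a curve\\
This paper&None&One variance bound, iterated over the $k$ draws\\
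\hline
\end{tabular}
\end{table}

\subsection{The Localized Bound}

By \eqref{eq:multiples}, each of the processes $R_u^\pm$ and $R_m^\pm$ equals $\theta D$ for some $\theta\in[-1,1]$. One statement therefore covers all of them.

\begin{theorem}\label{thm:local}
Let $\cH$ contain the zero function, with $|h|\le H_0$ for all $h\in\cH$ and some $H_0>0$. Let $V:\cH\to[0,\infty)$ satisfy $V\ge T_n$ and $V(0)=0$, and put $\cH_r=\{h\in\cH:V(h)\le r\}$. Fix $\theta\in[-1,1]$ and $K\ge1$. Suppose that $\psi$ is sub-root with fixed point $\rho$, and that for all $r>\rho$,
\begin{equation}\label{eq:local-hyp}
\E\sup_{h\in\cH_r}\theta D(h)\le2\psi(r),\qquad \fR_k^+(\cH_r^2)\le\psi(r).
\end{equation}
Then for every $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:local}
\theta D(h)\le\frac{V(h)}{K}+128K\rho+(448K+16H_0)\frac xk\qquad\text{for all } h\in\cH .
\end{equation}
\end{theorem}

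The proof is in Section~\ref{sec:proof-local}.

\subsection{The Excess Risk Bound}

Let $\cF$ be a class of predictors with $0\le\ell_f\le L_0$ for all $f\in\cF$, where $L_0>0$. As in~\cite{Yang}, let $\hat f_m$ and $\hat f_u$ be minimizers over $\cF$ of $\cL_m(\ell_f)$ and $\cL_u(\ell_f)$. The excess risk of the empirical minimizer is $\cE(\hat f_m)=\cL_u(\ell_{\hat f_m})-\cL_u(\ell_{\hat f_u})$.

\begin{assumption}[{\cite[Assumption~1]{Yang}}]\label{ass}
Some $f_n^*\in\cF$ minimizes $\cL_n(\ell_f)$ over $\cF$, and there is $B>0$ such that $T_n(h)\le B\cL_n(h)$ for all $h$ in $\Delta^*=\{\ell_f-\ell_{f_n^*}:f\in\cF\}$.
\end{assumption}

On $\Delta=\{\ell_{f_1}-\ell_{f_2}:f_1,f_2\in\cF\}$, Yang's surrogate variance operator is
\[
\tT_n(h)=\inf\bigl\{2B\cL_n(h_1)+2B\cL_n(h_2):\ h_1,h_2\in\Delta^*,\ h=h_1-h_2\bigr\}.
\]
We have $\tT_n(0)=0$, and $T_n\le\tT_n$ because $T_n(h_1-h_2)\le2T_n(h_1)+2T_n(h_2)$. Put
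\[
\Delta_r=\{h\in\Delta:\tT_n(h)\le r\},\qquad \Delta_r^*=\{h\in\Delta^*:B\cL_n(h)\le r\}.
\]

\begin{theorem}\label{thm:risk}
Let Assumption~\ref{ass} hold and let $K_0>1$. Let $\psi_{u,m}$ and $\psi^*_{u,m}$ be sub-root functions with fixed points $r_{u,m}$ and $r^*$ such that
\begin{align}
\psi_{u,m}(r)&\ge\max\bigl\{\fR_u^+(\Delta_r),\ \fR_m^-(\Delta_r),\ \fR_k^+(\Delta_r^2)\bigr\}&&\text{for } r\ge r_{u,m},\label{eq:psi}\\
\psi^*_{u,m}(r)&\ge\max\bigl\{\fR_u^-(\Delta^*_r),\ \fR_m^-(\Delta^*_r),\ \fR_k^+((\Delta^*_r)^2)\bigr\}&&\text{for } r\ge r^*.\label{eq:psistar}
\end{align}
Then for every $x>0$, with probability at least $1-3e^{-x}$,
\begin{equation}\label{eq:risk}
\cE(\hat f_m)\le c_0r_{u,m}+\frac{4Bc_2r^*}{K_0}+\Bigl(c_1+\frac{4Bc_2}{K_0}\Bigr)\frac xk,
\end{equation}
where $c_0=128K_0$, $c_1=448K_0+16L_0$ and $c_2=896(2B+1)+32L_0$.
\end{theorem}

The constants depend on the same parameters as those of \cite[Theorem~4.11]{Yang}. That theorem follows on replacing $k$ in \eqref{eq:risk} by the smaller number $k/\log_2(4k/\delta)$.

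\begin{proof}
Put $h_p=\ell_{\hat f_p}-\ell_{f_n^*}$ for $p\in\{u,m\}$, and $h=h_m-h_u$. Optimality of the two minimizers gives $\cL_p(h_p)\le0$ and $\cL_m(h)\le0$. Hence
\begin{equation}\label{eq:optimal}
0\le\cL_n(h_p)\le R_p^-h_p,\qquad \cE(\hat f_m)=\cL_u(h)\le D(h).
\end{equation}

Apply Theorem~\ref{thm:local} to $\Delta^*$ with $V=B\cL_n$, $H_0=L_0$ and $K=2B+1$, once with $\theta=u/n$ and once with $\theta=-m/n$. By \eqref{eq:multiples}, $\theta D$ is then $R_m^-$ and $R_u^-$ respectively, so \eqref{eq:psistar} gives \eqref{eq:local-hyp}. Since $B/K\le1/2$, with probability at least $1-2e^{-x}$ we have, for both values of $p$,
\[
\cL_n(h_p)\le\frac12\cL_n(h_p)+\frac{c_2}{2}\Bigl(r^*+\frac xk\Bigr).
\]
On this event, $\tT_n(h)\le2B\cL_n(h_m)+2B\cL_n(h_u)\le4Bc_2(r^*+x/k)$.

Next apply Theorem~\ref{thm:local} to $\Delta$ with $V=\tT_n$, $H_0=L_0$, $K=K_0$ and $\theta=1$. Here \eqref{eq:local-hyp} follows from \eqref{eq:psi} and $D=R_u^++R_m^-$. With probability at least $1-e^{-x}$ we get $D(h)\le\tT_n(h)/K_0+c_0r_{u,m}+c_1x/k$. A union bound and \eqref{eq:optimal} give \eqref{eq:risk}.
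\end{proof}

\begin{remark}
If the coefficient of $r_{u,m}$ may depend on $B$, then \eqref{eq:psistar} and $r^*$ are not needed. Indeed, \eqref{eq:multiples} and \eqref{eq:optimal} give $\cL_n(h_m)\le D(h_m)$ and $\cL_n(h_u)\le-D(h_u)$, so $\tT_n(h)\le2BD(h)$. One application of Theorem~\ref{thm:local} to $\Delta$, with $\theta=1$ and $K=4B+1$, then shows that with probability at least $1-e^{-x}$,
\[
\cE(\hat f_m)\le D(h)\le256Kr_{u,m}+(896K+32L_0)\frac xk .
\]
\end{remark}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:conc}}\label{sec:proof-conc}

Replacing $\cH$ by its closure in $\RR^n$ changes neither the hypotheses nor any supremum. We may thus assume that $\cH$ is compact, so that the maxima below are attained. Let $X=(X_1,\dots,X_k)$ be a uniformly random sequence of $k$ distinct elements of $[n]$, and recall that $k\le n/2$.

\begin{lemma}\label{lem:laplace}
Under the hypotheses of Theorem~\ref{thm:conc}, let $F=\max_{h\in\cH}\sum_{i=1}^k\bigl(h(X_i)-\cL_n(h)\bigr)$. For $0<\lambda\le1/(4H_0)$,
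\[
\log\E e^{\lambda(F-\E F)}\le\lambda^2\Bigl(2\,\E\max_{h\in\cH}\sum_{i=1}^kh(X_i)^2+4kr\Bigr).
\]
\end{lemma}

\begin{proof}
For $0\le j\le k$, define
\begin{gather*}
W_j(h,X)=\sum_{i=1}^k\bigl(h(X_i)-\cL_n(h)\bigr)+2\lambda\sum_{i=j+1}^kh(X_i)^2,\\
F_j(X)=\max_{h\in\cH}W_j(h,X),\qquad M_j=\E\bigl[F_j(X)\mid X_1,\dots,X_j\bigr].
\end{gather*}
We claim that $\exp(\lambda M_j-4\lambda^2rj)$ is a supermartingale, that is,
\begin{equation}\label{eq:super}
\E\bigl[e^{\lambda M_j}\mid X_1,\dots,X_{j-1}\bigr]\le e^{\lambda M_{j-1}+4\lambda^2r}\qquad(1\le j\le k).
\end{equation}
Iterating \eqref{eq:super} gives $\log\E e^{\lambda M_k}\le\lambda M_0+4\lambda^2kr$. The lemma follows, because $M_k=F$ and $M_0\le\E F+2\lambda\,\E\max_h\sum_ih(X_i)^2$.

To prove \eqref{eq:super}, fix $j$ and the values of $X_1,\dots,X_{j-1}$. All expectations in the rest of this proof are conditional on these values. Then $X_j$ is uniform on $A=[n]\setminus\{X_1,\dots,X_{j-1}\}$, and $|A|\ge n/2$. Write $M_j=\phi(X_j)$, where $\phi(a)=\E[F_j(X)\mid X_j=a]$. For each value of $X$, choose a maximizer $h_X$ of $W_j(\cdot,X)$.

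\head{Step 1: A transposition.}
Let $a,b\in A$, and let $X'$ be obtained by applying the transposition of $a$ and $b$ to every entry of $X$. This maps the sequences with $j$-th entry $a$ bijectively onto those with $j$-th entry $b$, and it fixes the first $j-1$ entries. Hence $\phi(b)=\E[F_j(X')\mid X_j=a]$. When $X_j=a$,
\[
W_j(h,X)-W_j(h,X')=
\begin{cases}
h(a)-h(b)&\text{if } b\notin\{X_{j+1},\dots,X_k\},\\
2\lambda\bigl(h(b)^2-h(a)^2\bigr)&\text{otherwise.}
\end{cases}
\]
Both expressions are at most $|h(a)-h(b)|$, since $2\lambda|h(a)+h(b)|\le4\lambda H_0\le1$. Taking $h=h_X$ and using $F_j(X')\ge W_j(h_X,X')$, we obtain
\begin{equation}\label{eq:swap}
\phi(a)-\phi(b)\le\E\bigl[\,|h_X(a)-h_X(b)|\ \big|\ X_j=a\bigr]\le2H_0 .
\end{equation}

\head{Step 2: The variance of one step.}
By \eqref{eq:swap} and Jensen's inequality,
\begin{align*}
\Var(M_j)=\frac1{|A|^2}\sum_{a,b\in A}\bigl(\phi(a)-\phi(b)\bigr)_+^2
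&\le\E\Bigl[\frac1{|A|}\sum_{b\in A}\bigl(h_X(X_j)-h_X(b)\bigr)^2\Bigr]\\
&\le2\,\E\bigl[h_X(X_j)^2\bigr]+4r .
\end{align*}
The last line uses $(s-t)^2\le2s^2+2t^2$ and the bound $|A|^{-1}\sum_{b\in A}h(b)^2\le2T_n(h)\le2r$, which holds for every $h\in\cH$.

\head{Step 3: Absorbing the variance.}
By \eqref{eq:swap}, $\lambda(M_j-\E M_j)\le2\lambda H_0\le1$. Since $e^t\le1+t+t^2$ for $t\le1$,
\[
\log\E e^{\lambda M_j}\le\lambda\E M_j+\lambda^2\Var(M_j)
\le\lambda\,\E\bigl[F_j(X)+2\lambda h_X(X_j)^2\bigr]+4\lambda^2r .
\]
Finally, $F_j(X)+2\lambda h_X(X_j)^2=W_{j-1}(h_X,X)\le F_{j-1}(X)$, and $\E F_{j-1}(X)=M_{j-1}$. This proves \eqref{eq:super}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
If $u\le m$, let $X$ list $Z$ in uniformly random order. If $m<u$, let $X$ list $\bar Z$ in uniformly random order, and form $F$ from the class $-\cH$, which has the same squares as $\cH$. In both cases \eqref{eq:multiples} gives $g(\cH)=\frac{n}{um}F$. Moreover, $\E\max_h\sum_ih(X_i)^2\le k\bigl(r+\fR_k^+(\cH^2)\bigr)$. Lemma~\ref{lem:laplace} therefore yields
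\[
\log\E e^{\lambda(F-\E F)}\le\lambda^2v\quad\text{for } 0<\lambda\le\frac1{4H_0},\qquad v=k\bigl(6r+2\fR_k^+(\cH^2)\bigr).
\]
Choose $1/\lambda=4H_0+\sqrt{v/x}$. By Markov's inequality, with probability at least $1-e^{-x}$,
\[
F-\E F\le\lambda v+\frac x\lambda\le2\sqrt{vx}+4H_0x .
\]
Multiplying by $\frac n{um}\le\frac2k$ gives \eqref{eq:conc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{sec:proof-local}

\begin{proof}
We use the reweighting and peeling of~\cite{BBM}. Put
\[
\varepsilon=128K\rho+(448K+16H_0)\frac xk,\qquad r=K\varepsilon>\rho,\qquad w(h)=\frac{r}{\max\{r,V(h)\}} .
\]
Since $w\le1$ and $wV\le r$, the class $\cG=\{\theta w(h)h:h\in\cH\}$ satisfies the hypotheses of Theorem~\ref{thm:conc} with $H_0$ and $r$.

If $j\ge0$ is the least integer with $V(h)\le4^{j+1}r$, then $w(h)\le4^{-j}$. Hence, for any $Y:\cH\to\RR$ with $Y(0)=0$,
\[
\sup_{h\in\cH}w(h)\,Y(h)_+\le\sum_{j\ge0}4^{-j}\sup_{h\in\cH_{4^{j+1}r}}Y(h),
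\]
where each supremum on the right is nonnegative because its class contains zero. Take expectations, first with $Y(h)=\theta D(h)$ and then with $Y(h)=R_k^+h^2$, using $\theta^2w^2\le w$ in the second case. By \eqref{eq:subroot}, $\sum_{j\ge0}4^{-j}\psi(4^{j+1}r)\le4\sqrt{r\rho}$. Thus \eqref{eq:local-hyp} gives
\[
\E g(\cG)\le8\sqrt{r\rho},\qquad \fR_k^+(\cG^2)\le4\sqrt{r\rho}\le4r .
\]
Now apply Theorem~\ref{thm:conc}, and then $\sqrt{ry}\le r/(4K)+Ky$ twice. With probability at least $1-e^{-x}$,
\[
g(\cG)\le\sqrt{64r\rho}+\sqrt{\frac{224rx}{k}}+\frac{8H_0x}{k}\le\frac r{2K}+\frac\varepsilon2=\varepsilon .
\]
On this event, every $h\in\cH$ satisfies $\theta D(h)\le\varepsilon/w(h)=\max\{\varepsilon,V(h)/K\}$, which implies \eqref{eq:local}.
\end{proof}

\section{Conclusion}

The concentration inequality behind TLC follows from one exponential supermartingale, obtained by placing the squared values at the unrevealed points inside the supremum. Together with a single localization step, it proves Theorems~4.1 and~4.11 of~\cite{Yang} for all training and test sizes, without the logarithmic factor and without the entropy method.

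\end{document}
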